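# Optimal approximation ratios for DR-submodular maximization with up-convex functional constraints under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a nonnegative DR-submodular function over a convex set $X\subseteq[0,1]^n$, under expectation constraints that need only be convex along nonnegative directions. Such constraints include supermodular costs and submodular covering requirements, so the feasible region can be nonconvex. We show that, when the constraint violation must tend to zero, the best approximation ratio is governed by the Slater margin $\sigma$. This is the slack at a Slater point after each constraint is scaled to be at most one on the cube.

If the origin is a Slater point, put $t=(\sqrt{\sigma^2+4\sigma}-\sigma)/2$. The optimal ratio is then $1-e^{-t}$ for monotone objectives, and $t(1-t)$, with $t$ capped at $1/2$, for non-monotone ones. If no Slater point is supplied and $h=\min_{x\in X}\|x\|_\infty<1$, the optimal non-monotone ratio is $\frac{1-h}{4}-\frac{3+h}{4\sigma}$. When this number is negative, even approximate feasibility requires exponentially many queries. For DR-supermodular constraints with the origin as Slater point, the optimal non-monotone ratio is $2\sqrt\sigma/(1+\sqrt\sigma)^2$ on the cube for $\sigma\le1$, and on down-closed sets for $\sigma\le1/4$.

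One stochastic approximation method attains all these ratios, with error and violation $\tilde O(I^{-1/3})$ from $I$ bounded samples taken anywhere in the cube. Any larger constant requires exponentially many queries, even with one constraint and exact oracles.

**Keywords:** DR-submodular maximization, Nonconvex functional constraints, Slater's condition, Stochastic approximation, Approximation ratio

## 1 Introduction

Diminishing returns occur in the constraints of allocation problems as well as in their objectives. An advertiser who maximizes total influence may have to reach a prescribed level of influence in each of several communities. A producer who maximizes welfare may face a cost $x^TPx$, where $P_{ij}\ge0$ measures the congestion between two activities and $P$ is indefinite. Neither requirement is convex in general. Moreover, meeting a fixed fraction of such a requirement is often of no use.

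We consider the problem

$$
\max_{x\in X}\ f_0(x)\qquad\text{s. t.}\quad f_i(x)\le0,\quad i\in[m]:=\{1,\dots,m\},\tag{1.1}
$$

where $X\subseteq[0,1]^n$ is convex and each $f_i(x)=\mathbb E_\xi[F_i(x,\xi)]$ is accessible through samples. The objective is nonnegative and DR-submodular. The constraint functions are *up-convex*, meaning convex on every segment with coordinatewise comparable endpoints. This class contains convex functions, DR-supermodular functions (the negatives of DR-submodular ones), and their sums.

For convex constraints, Ju, Wang and Xu [16] obtain the ratio $(1-\min_{x\in X}\|x\|_\infty)/4$, and the ratio $1-1/e$ for monotone objectives. They assume Slater's condition, but its margin affects only the constants in their violation bounds. We show that for up-convex constraints the margin determines the approximation ratio itself.

Let $x^*$ be an optimal solution of (1.1). We call $\bar x\in X$ a *$(\gamma,\epsilon)$-solution* if

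$$
f_0(\bar x)\ge\gamma f_0(x^*)-\epsilon,\qquad f_i(\bar x)\le\epsilon,\quad i\in[m].
$$

Our goal is to find the largest $\gamma$ for which such points can be computed efficiently for every $\epsilon>0$.

### 1.1 Related Work

**DR-submodular maximization**

Continuous greedy attains $1-1/e$ for monotone objectives [5]. For non-monotone objectives over general convex sets, Du [8] attains $(1-\min_{x\in X}\|x\|_\infty)/4$, which Mualem and Feldman [22] show to be optimal. On the cube, $1/2$ cannot be exceeded [10]. On down-closed sets, the ratio $1/e$ of [12] has been raised to $4/9$ [2] and $2\sqrt3-3$ [1], and Chen et al. [7] characterize the optimal constant. These recent algorithms use affine comparison inequalities of the kind developed in [20, 23, 27]. All of these continuous results concern convex feasible regions.

**Submodular constraints**

Guarantees under submodular constraints are usually bicriteria, as in Iyer and Bilmes [15]. Multi-objective and robust methods [6, 18] reach a $(1-1/e)$ fraction of every monotone target, and so leave a constant violation. Feldman and Kuhnle [11] study what is gained by violating a constraint. Closest to our goal, Gershtein, Milo and Youngmann [13] satisfy a covering constraint in influence maximization by splitting the budget between the constraint and the objective. We know of no earlier determination of the optimal ratio for (1.1) with vanishing violation.

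**Constrained stochastic optimization**

Methods for general nonconvex expectation constraints find approximate KKT points [3, 19]. Global solutions of nonconvex constrained problems are available under hidden convexity [9]. Our algorithm is a switching method, as in Lan and Zhou [17], with recursive estimates of the constraint values, as in [19, 21].

### 1.2 Our contributions

Suppose that $f_i\le1$ on the cube and that $f_i(\hat x)\le-\sigma<0$ for some $\hat x\in X$ and all $i\in[m]$. For example, a budget $c(x)\le b$ with $c(\mathbf 0)=0$, $c\le C$ and $0<b<C$ has $\hat x=\mathbf 0$ and $\sigma=b/(C-b)$ after scaling.

Put $\rho=1+\sigma$ and $t_1=(\rho-2\sqrt\rho)/\sigma$. Define $t_2,t_3,t_8\in(0,1)$ and $t_4>0$ by

$$
\begin{aligned}
(1-t_2)^2\rho+(1-h)t_2(1-t_2)&=1,&\qquad(1-t_3)(\rho+t_3)&=1,\\
e^{-t_4}(\rho+t_4)&=1,& t_8e^{-t_8}/(1-t_8)&=\sigma.
\end{aligned}\tag{1.2}
$$

The first three left-hand sides decrease strictly in their variable and the last increases strictly, so the roots are unique.

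**Table 1.** Optimal ratios. Unless stated otherwise, $X$ is convex and the constraints are up-convex. A dash means that no claim is made.

| Case | Setting | Non-monotone $f_0$ | Monotone $f_0$ |
|---|---|---|---|
| 1 | $\hat x$ unknown, $h=\min_X\lVert x\rVert_\infty<1$ | $\frac{1-h}4-\frac{3+h}{4\sigma}$ for $\sigma\ge\frac{3+h}{1-h}$ | $1-e^{-t_1}$ for $h=0$, $\sigma\ge3$ |
| 2 | $\hat x$ given, $h=\lVert\hat x\rVert_\infty>0$ | $(1-h)t(1-t)$, $t=\min\{t_2,\frac12\}$ | $1-e^{-t_2}$ |
| 3 | $\hat x=\mathbf 0$ | $t(1-t)$, $t=\min\{t_3,\frac12\}$ | $1-e^{-t_3}$ |
| 4 | $\hat x=\mathbf 0$, $X$ down-closed | – | $1-e^{-\min\{t_4,1\}}$ |
| 5 | $\hat x=\mathbf 0$, $X=[0,1]^n$, DR-supermodular constraints | $\frac{2\sqrt\sigma}{(1+\sqrt\sigma)^2}$ for $\sigma\le1$; $\frac12$ for $\sigma\ge1$ | $1-(1+\sqrt\sigma)^{-2}$ for $\sigma\le1$ |
| 6 | $\hat x=\mathbf 0$, $X$ down-closed, DR-supermodular constraints | $\frac{2\sqrt\sigma}{(1+\sqrt\sigma)^2}$ for $\sigma\le\frac14$ | $1-(1+\sqrt\sigma)^{-2}$ for $\sigma\le3-2\sqrt2$ |
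| 7 | $\hat x$ unknown, nonincreasing constraints | – | $1-\frac{\sigma}{e\sigma-1}$ for $\sigma\ge\frac1{e-1}$ |
| 8 | $\hat x$ given, nonincreasing constraints | – | $1-e^{-t_8}$ |

**Theorem 1.1.** *Suppose that Assumptions 1.1–1.3 below hold. Fix an entry $\gamma^*$ of Table 1, with $\sigma$ and $h$ in its stated range.*

*(i) Given $I\ge3$ samples, Algorithm 1 returns a $(\gamma^*,\epsilon)$-solution with probability at least $1-\delta$, where*

$$
\epsilon=O\Big(\big(M_1+\kappa M_2\,\mathrm d(X)\big)\sqrt{\log((m+1)I/\delta)}\;I^{-1/3}\Big).
$$

*Here $\kappa=n$ in Cases 5 and 6, and $\kappa=1$ otherwise.*

*(ii) For every $\gamma>\gamma^*$ there are $\epsilon,c_0>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{c_0n}$ exact value and gradient queries has an instance of the same case on which it finds a $(\gamma,\epsilon)$-solution with probability at most $e^{-c_0n}$. These instances have $m=1$, and $M_2\,\mathrm d(X)$ is bounded independently of $n$.*

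*(iii) In Case 1 with $\sigma<(3+h)/(1-h)$, and in Case 7 with $\sigma<1/(e-1)$, the same lower bound holds for finding any $x\in X$ with $f_1(x)\le\epsilon$.*

The table has three main consequences.

- A known Slater point with a moderate margin removes the whole cost of nonconvexity for non-monotone objectives. The ratios $(1-h)/4$, $1/4$ and $1/2$ are reached at $\sigma=2+h$, $\sigma=1/2$ and $\sigma=1$ in Cases 2, 3 and 5.
- The mere existence of a Slater point is weaker. In Case 1 every finite margin loses exactly $(3+h)/(4\sigma)$.
- Small margins separate the settings. As $\sigma\to0$, the monotone ratio is asymptotic to $\sigma/(1+h)$ in Case 2, to $\sqrt\sigma$ in Case 3, to $\sqrt{2\sigma}$ in Case 4, and to $2\sqrt\sigma$ in Cases 5 and 6.

### 1.3 Notations, assumptions and organization

The norm $\|\cdot\|$ is Euclidean and $\mathrm d(X)$ is the diameter of $X$. Inequalities, scalar functions, the maximum $\vee$, the minimum $\wedge$ and the product $\odot$ act coordinatewise. A $C^1$ function $g$ is DR-submodular if $x\le y$ implies $\nabla g(x)\ge\nabla g(y)$. It is *up-concave* if $-g$ is up-convex. Every DR-submodular function is up-concave. Monotone means nondecreasing, and $X$ is down-closed if $\mathbf 0\le x\le y\in X$ implies $x\in X$.

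**Assumption 1.1.** *The set $X$ is compact and convex, and projections onto it are available. All $f_i$ are $C^1$ on $[0,1]^n$. The function $f_0$ is nonnegative and DR-submodular, and $f_1,\dots,f_m$ are up-convex.*

**Assumption 1.2.** *(Slater margin) For a known $\sigma>0$ and some $\hat x\in X$, every $i\in[m]$ satisfies $f_i\le1$ on $[0,1]^n$ and $f_i(\hat x)\le-\sigma$.*

**Assumption 1.3.** *A fresh sample at any $x\in[0,1]^n$ gives unbiased estimates of $f_i(x)$ and $\nabla f_i(x)$ for $i=0,\dots,m$. Almost surely, the value errors are at most $M_1$ in absolute value and the gradient estimates have norm at most $M_2$.*

We put $g_0=f_0$ and $g_i=1-f_i$ for $i\in[m]$. All $g_i$ are nonnegative and up-concave, and

$$
g_i(x^*)\ge1,\qquad g_i(\hat x)\ge\rho,\qquad i\in[m].\tag{1.3}
$$

Section 2 describes the algorithm and Section 3 states the auxiliary lemmas. Sections 4 and 5 prove part (i) of Theorem 1.1. Section 6 proves parts (ii) and (iii), and Section 7 concludes.

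## 2 Algorithm framework

Averaging iterates does not preserve nonconvex constraints. We therefore search over an auxiliary state $y$, which a fixed map $\phi$ turns into a candidate solution. If the candidate misses one of its targets, that function should supply a direction towards an ideal state $y^*$. The same $\phi$ and $y^*$ must serve all $m+1$ functions. The following definition is a simultaneous version of upper-linearizability [23].

**Definition 2.1.** A *$\gamma$-certificate* consists of a compact convex set $Y$, a $1$-Lipschitz map $\phi:Y\to X$, and vector fields $V_0,\dots,V_m$, such that for some $y^*\in Y$,

$$
g_i(\phi(y))+\langle V_i(y),y^*-y\rangle\ge b_i,\qquad y\in Y,\quad i=0,\dots,m.\tag{2.1}
$$

Here $b_0=\gamma f_0(x^*)$ and $b_1=\dots=b_m=1$. Each $V_i(y)$ must also have an unbiased one-sample estimate $\widehat V_i(y)$ of norm at most $\kappa M_2$, where $\kappa\ge1$.

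The algorithm knows neither $y^*$ nor $b_0$. Let $D=\mathrm d(Y)$, which we may assume positive. For an integer $K\ge1$ and $\delta\in(0,1)$, set

$$
\eta=\frac{D}{\kappa M_2K},\qquad
\Lambda=\sqrt{2\log\frac{4(m+1)K^2}{\delta}},\qquad
\epsilon_K=\frac{\Lambda(M_1+2\kappa M_2D)}{K}.
$$

**Algorithm 1**

*Input:* a certificate, $K$, $\delta$, and any $y\in Y$.

Repeat the following $K$ times.

1. For $i=0,\dots,m$, let $u_i$ be the average of $K^2$ sampled values of $g_i(\phi(y))$.
2. Repeat the following $K$ times.
   - Put $x=\phi(y)$. If some $i\in[m]$ has $u_i<1-3\epsilon_K$, let $\iota$ be such an index. Otherwise put $\iota=0$ and record $(x,u_0)$.
   - Replace $y$ by the projection of $y+\eta\widehat V_\iota(y)$ onto $Y$, and put $x'=\phi(y)$.
   - Sample gradients at $K$ independent uniform points of the segment $[x,x']$. For each $i$, add to $u_i$ the inner product of $x'-x$ with the average sampled gradient of $g_i$.

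*Output:* a recorded point with the largest recorded value, or $\phi(y)$ if none was recorded.

The algorithm uses $2K^3+K^2\le3K^3$ samples.

## 3 Auxiliary lemmas

The lemmas of this section are proved in Appendix A. The first reduces Theorem 1.1(i) to the construction of certificates.

**Lemma 3.1.** *Given a $\gamma$-certificate, Algorithm 1 returns a $(\gamma,4\epsilon_K)$-solution with probability at least $1-\delta$.*

In the remaining lemmas, $g$ is nonnegative, $C^1$ and up-concave on $[0,1]^n$, and $y,o\in[0,1]^n$. The vector $V$ never depends on $o$.

The paths in the next three lemmas come from non-monotone Frank–Wolfe [8, 27], continuous greedy [5, 27] and measured continuous greedy [12, 20]. We need the sharp coefficient of the value at the starting point, because that term pays for feasibility.

**Lemma 3.2.** *Let $x_0\in[0,1]^n$, $h=\|x_0\|_\infty$, $t\in[0,1)$ and $x_\tau=(1-\tau)x_0+\tau y$. Put $V=(1-t)^2\int_0^t(1-\tau)^{-3}\nabla g(x_\tau)\,d\tau$. Then*

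$$
g(x_t)+\langle V,o-y\rangle\ge(1-h)t(1-t)g(o)+(1-t)^2g(x_0).
$$

*If $x_0=\mathbf 0$, the last term can be replaced by $(1-t)g(\mathbf 0)$.*

**Lemma 3.3.** *Let $g$ be monotone and $t\ge0$. Let $z$, $z+ty$ and $w$ lie in $[0,1]^n$, with $w\le z+o$. Put $V=\int_0^te^{\tau-t}\nabla g(z+\tau y)\,d\tau$. Then*

$$
g(z+ty)+\langle V,o-y\rangle\ge(1-e^{-t})g(w)+e^{-t}g(z).
$$

**Lemma 3.4.** *Let $t\ge0$ and $x_\tau=\mathbf 1-e^{-\tau y}$. Put $V=\int_0^te^{\tau-t}(\mathbf 1-x_\tau)\odot\nabla g(x_\tau)\,d\tau$. Then*

$$
g(x_t)+\langle V,o-y\rangle\ge e^{-t}\big(t\,g(o)+g(\mathbf 0)\big).
$$

*If $g$ is monotone, the left-hand side is also at least $(1-e^{-t})g(o)$.*

In each of these three fields, the scalar weight in the integral has total mass at most one. Sampling $\tau$ in proportion to that weight gives an unbiased estimate of norm at most $M_2$.

The last lemma extends an inequality of Aggarwal and Lu [2, Lemma 4.1], whose ordered chains we use. Their statement covers the lower boundary of (3.1) for $1/3\le p\le1/2$. At $p=1/2$, the upper boundary is Trevisan's rounding for directed cuts [25].

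**Lemma 3.5.** *Let $g$ be DR-submodular, $p\in(0,1)$, $\alpha=2p(1-p)$ and $\beta=(1-p)^2$. Suppose that*

$$
\frac{\alpha y_j}{\beta+\alpha y_j}\le x_j\le p^2+\alpha y_j,\qquad j\in[n].\tag{3.1}
$$

*Then there is a vector $V$, with an unbiased one-sample estimate of norm at most $nM_2/2$, such that for all $o$,*

$$
g(x)+\langle V,o-y\rangle\ge\alpha g(o)+\beta g(\mathbf 0).
$$

*If $x=p^2\mathbf 1+\alpha y$, then $p^2g(\mathbf 1)$ can be added to the right-hand side.*

The interval in (3.1) is nonempty, since

$$
(p^2+\alpha y_j)(\beta+\alpha y_j)-\alpha y_j=\alpha^2(y_j-\tfrac12)^2.
$$

## 4 Non-monotone case

We begin with general convex sets.

**Theorem 4.1.** *In Cases 1–3, the non-monotone entry of Table 1 has a certificate with $Y=X$ and $\kappa=1$.*

*Proof.* In Cases 2 and 3, take $t$ from the table, $\phi(y)=(1-t)\hat x+ty$ and $y^*=x^*$. Apply Lemma 3.2 to every $g_i$, with $x_0=\hat x$ and $o=x^*$.

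For $i=0$ the right-hand side is at least $(1-h)t(1-t)f_0(x^*)$, where $h=0$ in Case 3. For $i\in[m]$, (1.3) bounds it below by

$$
(1-t)^2\rho+(1-h)t(1-t)\quad\text{in Case 2},\qquad(1-t)(\rho+t)\quad\text{in Case 3}.
$$

These numbers are at least one, because $t\le t_2$ and $t\le t_3$ respectively. This proves (2.1).

In Case 1, the unknown Slater point enters the ideal state instead of the map. Choose $x_0\in X$ with $\|x_0\|_\infty=h$, and put $a=(1-h)/4$. The condition on $\sigma$ says that $a\rho\ge1$, so

$$
\lambda=\frac{a\rho-1}{a\sigma}\in[0,1].
$$

Take $\phi(y)=(x_0+y)/2$ and $y^*=\lambda x^*+(1-\lambda)\hat x$. Apply Lemma 3.2 with $t=1/2$ at $o=x^*$ and at $o=\hat x$. The field is the same in both inequalities, so averaging them gives

$$
g_i(\phi(y))+\langle V_i(y),y^*-y\rangle\ge a\lambda g_i(x^*)+a(1-\lambda)g_i(\hat x).
$$

For a constraint, the right-hand side is at least $a(\rho-\lambda\sigma)=1$. For the objective it is at least $a\lambda f_0(x^*)$, and $a\lambda=\frac{1-h}4-\frac{3+h}{4\sigma}$. □

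DR-supermodular constraints allow a larger ratio on the cube and on down-closed sets.

**Theorem 4.2.** *In Cases 5 and 6, the non-monotone entry of Table 1 has a certificate with $Y=X$ and $\kappa=n$.*

*Proof.* Put $p=\min\{\sqrt\sigma/(1+\sqrt\sigma),1/2\}$, and let $\alpha,\beta$ be as in Lemma 3.5. Take $y^*=x^*$ and

$$
\phi(y)=p^2\mathbf 1+\alpha y\quad\text{in Case 5},\qquad
\phi(y)=y\wedge(p^2\mathbf 1+\alpha y)\quad\text{in Case 6}.\tag{4.1}
$$

Both maps are $1$-Lipschitz and take $X$ into itself. The first satisfies (3.1). In Case 6, $\sigma\le1/4$ gives $p\le1/3$ and hence $\alpha\le\beta$. Thus $\alpha y_j/(\beta+\alpha y_j)\le y_j$, and the second map also satisfies (3.1).

Apply Lemma 3.5 with $o=x^*$. For a constraint, the right-hand side is at least

$$
\alpha+\beta\rho=1-p^2+\sigma(1-p)^2\ge1.
$$

For the objective it is at least $\alpha f_0(x^*)$, and $\alpha$ is the entry of the table. □

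**Remark 4.1.** For the constraint $\sum_jx_j\le k$ with $k\le n/2$, we have $\sigma=k/(n-k)$. The ratio in Case 5 then equals $\big(1+\frac{n}{2\sqrt{k(n-k)}}\big)^{-1}$, which is the continuous double greedy guarantee of Buchbinder et al. [4]. The same formula therefore holds for any number of DR-supermodular budgets. Section 6 shows that it is optimal for this larger class.

## 5 Monotone case

In this section $f_0$ is monotone.

**Theorem 5.1.** *In Cases 1–4, 7 and 8, the monotone entry of Table 1 has a certificate with $Y=X$ or $Y=X\times X$, and $\kappa=1$.*

*Proof.* **Cases 2, 3 and 8.** Take $t=t_2$, $t_3$ or $t_8$ respectively, $\phi(y)=(1-t)\hat x+ty$ and $y^*=x^*$. Lemma 3.3, with $z=(1-t)\hat x$ and $w=o=x^*$, gives the objective ratio $1-e^{-t}$. In Cases 2 and 3, the constraints satisfy (2.1) exactly as in Theorem 4.1.

In Case 8 every $g_i$ is monotone. For $i\in[m]$, apply Lemma 3.3 with the same $z$ and $o$, but with

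$$
w=tx^*+(1-t)(\hat x\vee x^*)\le z+x^*.
$$

Up-concavity, monotonicity and nonnegativity give $g_i(w)\ge t+(1-t)\rho$ and $g_i(z)\ge(1-t)\rho$. The right-hand side of the lemma is therefore at least

$$
(1-t)\rho+t(1-e^{-t})=1+(1-t)\sigma-te^{-t}=1.
$$

**Case 4.** Take $t=\min\{t_4,1\}$, $y^*=x^*$ and $\phi(y)=\mathbf 1-e^{-ty}\le y$. Lemma 3.4 gives the ratio $1-e^{-t}$ for the objective, and the bound $e^{-t}(\rho+t)\ge1$ for the constraints.

**Cases 1 and 7.** Take $Y=X\times X$, the ideal state $(x^*,\hat x)$, and $\phi(y,y')=ty+sy'$, with $s,t\ge0$ and $s+t\le1$ chosen below. Lemma 3.3, with $z=sy'$ and $w=o=x^*$, gives the objective ratio $1-e^{-t}$, with field $(V,\mathbf 0)$.

In Case 1, put $t=t_1$, $u=1-1/\sqrt\rho$ and $s=u-t$. Then $t\ge0$ because $\rho\ge4$, and $\sigma s=\sqrt\rho-1+1/\sqrt\rho>0$. Since $\mathbf 0\in X$, the map $\phi$ takes values in $X$. Apply Lemma 3.2 with $x_0=\mathbf 0$, time $u$ and state $(ty+sy')/u$. Average over $o=x^*$ and $o=\hat x$ with weights $t/u$ and $s/u$. This gives (2.1) with field $(tV/u,sV/u)$, because

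$$
(1-u)(t+\rho s)=(1-u)(\rho u-\sigma t)=1.
$$

In Case 7, put $t=\log(e-1/\sigma)\in[0,1)$ and $s=1-t$. Two applications of Lemma 3.3 give

$$
\begin{aligned}
g_i(ty)+\langle V,x^*-y\rangle&\ge1-e^{-t},\\
g_i(ty+sy')+\langle V',\hat x-y'\rangle&\ge(1-e^{-s})\rho+e^{-s}g_i(ty).
\end{aligned}
$$

Add $e^{-s}$ times the first inequality to the second. We obtain (2.1) with field $(e^{-s}V,V')$, because

$$
(1-e^{-s})\rho+e^{-s}(1-e^{-t})=\rho-\sigma e^{t-1}-e^{-1}=1.
$$

The weights in this field have total mass $1-e^{-1}$, so $\kappa=1$ suffices. Finally, $1-e^{-t}=1-\sigma/(e\sigma-1)$. □

In Case 7, splitting the budget between two independent greedy runs, in the spirit of [13], gives the bound $1-(1+\sigma)/(e\sigma)$. The optimal ratio is strictly larger for every $\sigma>1/(e-1)$.

**Theorem 5.2.** *In Cases 5 and 6, the monotone entry of Table 1 has a certificate with $Y=X$ and $\kappa=n$.*

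*Proof.* Use the maps (4.1) and the constraint fields of Theorem 4.2. Put $o=x^*$ and

$$
\gamma=\alpha+p^2=1-\beta=1-(1+\sqrt\sigma)^{-2}.
$$

In Case 5, the last assertion of Lemma 3.5 and the inequality $f_0(\mathbf 1)\ge f_0(o)$ give the ratio $\gamma$.

In Case 6, let $S=\{j:y_j<p^2+\alpha y_j\}$ and let $L$ be its complement. Then $\phi(y)$ equals $y$ on $S$ and $p^2\mathbf 1+\alpha y$ on $L$. Applying Lemma 3.5 to $f_0(y_S,\cdot)$ and using monotonicity gives

$$
f_0(\phi(y))+\langle V_L,o_L-y_L\rangle\ge\gamma f_0(y_S,o_L)+(1-\gamma)f_0(y_S,\mathbf 0).\tag{5.1}
$$

For $\tau\in[0,1]$, monotonicity and DR-submodularity imply

$$
f_0(o)\le f_0(\tau y_S\vee o_S,o_L)\le f_0(y_S,o_L)+\langle\nabla_Sf_0(\tau y_S,\mathbf 0),o_S\rangle.
$$

Put $U=\int_0^1\nabla_Sf_0(\tau y_S,\mathbf 0)\,d\tau$. Since $\langle U,y_S\rangle\le f_0(y_S,\mathbf 0)$, integration yields

$$
f_0(o)\le f_0(y_S,o_L)+f_0(y_S,\mathbf 0)+\langle U,o_S-y_S\rangle.\tag{5.2}
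$$

Both (5.1) and (5.2) remain true when a block is empty. The condition $\sigma\le3-2\sqrt2$ is equivalent to $\gamma\le1-\gamma$. Hence they give (2.1) with field $(\gamma U,V_L)$. To estimate this field, choose a block by a fair coin and double its estimate. The result has norm at most $nM_2$. □

Theorem 1.1(i) now follows from Lemma 3.1, with $K=\lfloor(I/3)^{1/3}\rfloor$ and $D\le\sqrt2\,\mathrm d(X)$.

**Remark 5.1.** In Cases 2, 3 and 8, one may add convex constraints that hold at $\hat x$ with no margin. Indeed, $\phi(x^*)$ satisfies such a constraint, so convexity gives

$$
f_i(\phi(y))\le t\langle\nabla f_i(\phi(y)),y-x^*\rangle,
$$

which is (2.1). If all constraints are convex, we may thus take $t=1/2$ or $t=1$, and we recover the two ratios of [16].

## 6 Worst-case examples

We use the symmetry-gap method of Vondrák [26], in the balanced form of Chen et al. [7]. Here the objective and the constraint must be hidden together, without reducing the Slater margin.

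Fix an integer $k\ge2$ and finitely many *classes* $a,b,\dots$. Each class has two variables $(u_a,v_a)\in[0,1]^2$ and a mean

$$
w_a=\frac{u_a+(k-1)v_a}{k}.
$$

Let $z$ collect all the variables and let $w(z)$ collect the means. A point is *diagonal* if $u_a=v_a$ in every class. We write $J[w]$ for the value of a function $J$ at the diagonal point with means $w$.

Call a smooth function $J$ *balanced* if, at every diagonal point, its derivative vanishes in all directions that preserve the means. Functions of the means are balanced, as are sums and products of balanced functions.

**Lemma 6.1.** *Let $J_0,J_1$ be smooth, nonnegative, up-concave and balanced, with $J_0$ DR-submodular. Let $W$ be a polytope of mean vectors and let $\gamma\ge0$. Suppose that:*

*(a) there are $z^*,\hat z$ with means in $W$ such that $J_0(z^*)\ge1$, $J_1(z^*)\ge1$ and $J_1(\hat z)\ge\rho$;*

*(b) no $w\in W$ has both $J_1[w]\ge1$ and $J_0[w]\ge\gamma$.*

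*Then the lower bound of Theorem 1.1(ii) holds for $(\gamma,\epsilon)$-solutions. In the hard instances, the coordinates are divided into equal classes, and $X$ consists of the points whose class means lie in $W$. Each $g_i$ inherits DR-submodularity and monotonicity from $J_i$. If $\hat z$ is diagonal, the algorithm may be given the Slater point, which is constant on classes with means $w(\hat z)$.*

The proof is in Appendix B. We use the directed-cut and coverage functions from [22, 24, 26]:

$$
\Delta_{ab}=u_a(1-u_b)+(k-1)v_a(1-v_b),\qquad
\Omega_a=1-(1-u_a)(1-v_a)^{k-1}.
$$

Both are nonnegative, DR-submodular and balanced, and $\Omega_a$ is monotone. If $w_a=t/k$, then $\Delta_{ab}[w]=t(1-w_b)$, and $\Omega_a[w]\to1-e^{-t}$ as $k\to\infty$.

Whenever we let $k\to\infty$ below, $W$ is parametrized by a fixed compact set, on which $J_0[w]$ and $J_1[w]$ converge uniformly to continuous limits. It then suffices to show that, in the limit, $J_1\ge1$ implies $J_0\le\gamma^*$. By compactness, condition (b) follows for every $\gamma>\gamma^*$ and all large $k$. If the limit of $J_1$ is everywhere below one, condition (b) holds with $\gamma=0$, which gives Theorem 1.1(iii).

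### 6.1 General convex sets

In Cases 1–3 we take $J_0=\Delta_{ab}$ for the non-monotone entry and $J_0=\Omega_a$ for the monotone entry. All constraints in this subsection are DR-supermodular.

**Case 1.** Use classes $a,b,c$, and put $J_1=\Delta_{ab}+\rho\Delta_{cb}$. Listing the pairs in this order, let

$$
z^*=((1,0),(0,1),(0,0)),\qquad\hat z=((0,0),(0,1),(1,0)).
$$

Let $W$ consist of the points

$$
t\,w(z^*)+s\,w(\hat z)+(1-u)(0,h,0),\qquad s,t\ge0,\quad u=s+t\le1.
$$

Condition (a) holds, and $\min_X\|x\|_\infty=h$ once $1-1/k\ge h$. In the limit,

$$
\Delta_{ab}=(1-h)(1-u)t,\qquad J_1=(1-h)(1-u)(t+\rho s).
$$

Consequently

$$
J_1+\sigma\Delta_{ab}=\rho(1-h)u(1-u)\le\frac{\rho(1-h)}4.
$$

Thus $J_1\ge1$ forces $\Delta_{ab}\le\frac{1-h}4-\frac{3+h}{4\sigma}$, and it is impossible if this number is negative. For $h=0$, the condition $J_1\ge1$ also forces

$$
\sigma t\le\rho u-\frac1{1-u}\le\rho-2\sqrt\rho.
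$$

Hence $t\le t_1$, which proves the monotone bound.

**Cases 2 and 3.** Use classes $a,b,c,d$, with $h=0$ in Case 3. Let $z^*=((1,0),(0,1),(0,0),(1,1))$, and let $\hat z$ be diagonal with means $(0,h,h,0)$. Let $W$ be the segment of points $(1-t)w(\hat z)+t\,w(z^*)$, $t\in[0,1]$. Define

$$
J_1=\begin{cases}
\Delta_{ab}+\rho(1-w_d)w_c/h&\text{in Case 2},\\
\Delta_{ab}+\rho(1-w_d)&\text{in Case 3}.
\end{cases}
$$

Then $J_1(z^*)=1$ and $J_1(\hat z)=\rho$. On $W$ we have $w_d=t$, $w_c=(1-t)h$ and $\Delta_{ab}\to(1-h)t(1-t)$. The limits of $J_1$ are therefore the first two left-hand sides in (1.2). Feasibility forces $t\le t_2$ or $t\le t_3$. Maximizing $(1-h)t(1-t)$ or $1-e^{-t}$ over this range gives the entries of the table.

### 6.2 Down-closed sets

In Case 4 with $t_4\ge1$, take $J_0=\Omega_a$, $J_1\equiv\rho$, $W=[0,1/k]$, $z^*=(1,0)$ and $\hat z=\mathbf 0$. This gives the bound $1-1/e$.

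Now suppose that $t_4<1$. For small $\sigma$, Theorem 5.2 shows that no DR-supermodular constraint can give the required bound. We instead add a concave function to a directed edge, so that their first derivatives across the diagonal cancel.

Put $\Psi(s)=s(\rho-\log s)$ on $(0,1]$, with $\Psi(0)=0$. Since $\Psi'(1)=\sigma>0$, we can extend $\Psi$ to a smooth, concave, nondecreasing function on $(0,\infty)$. Note that

$$
\Psi(s)-s\Psi'(s)=s,\qquad 0<s\le1.\tag{6.1}
$$

Use classes $a,b$, the down-closed set $W=[0,1/k]\times[0,1]$, and the points $z^*=((1,0),(0,1))$ and $\hat z=\mathbf 0$. With $q=k^{-1/2}$, define the affine functions

$$
\theta=(1-q)(u_a-w_a),\qquad\omega=1-(1-q)u_b,\qquad\zeta=1-(1-q)w_b.
$$

Take the linear objective $J_0=w_b/(1-1/k)$, and

$$
J_1=\theta\omega+(1-\theta)\Psi\Big(\frac{\zeta}{1-\theta}\Big)+q\big[2-(\omega-\zeta)^2-\zeta^2\big]+\frac{w_a(2-w_a)}q.
$$

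We check the hypotheses of Lemma 6.1.

*Smoothness and sign.* The function is smooth because $1-\theta\ge q$ and $\omega,\zeta\in[q,1]$. The first term is at least $-w_a$, the last is at least $w_a$, and the other two are nonnegative.

*Up-concavity.* The second term is the perspective of a concave function, so it is concave. Split the first term into the DR-submodular function $(1-q)u_a\omega$ and the remainder $-(1-q)w_a\omega$. Along any line, with dots denoting rates of change, the sum of this remainder and the last two terms has second derivative at most

$$
2|\dot w_a\dot\omega|-q\dot\omega^2-2\dot w_a^2/q\le0.
$$

Thus $J_1$ is the sum of a DR-submodular function and a concave function.

*Balance.* A direction that preserves the means changes only $\theta$ and $\omega$. On the diagonal, $\theta=0$ and $\omega=\zeta$. There $\partial_\omega J_1=0$, and (6.1) gives

$$
\partial_\theta J_1=\zeta-\Psi(\zeta)+\zeta\Psi'(\zeta)=0.
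$$

*Condition (a).* We have $J_1(\mathbf 0)\ge\Psi(1)=\rho$ and $J_0(z^*)=1$. At $z^*$ we have $\omega=1$ and $\zeta=1-\theta$, so $J_1(z^*)\ge\theta+(1-\theta)\rho\ge1$.

*Condition (b).* On $W$ we have $|J_1[w]-\Psi(\zeta)|\le4q$. The limits of $J_0$ and $J_1$ are therefore $w_b$ and $\Psi(1-w_b)$. The function $\Psi$ increases strictly on $[0,1]$, and $\Psi(e^{-t_4})=1$. Hence feasibility forces $w_b\le1-e^{-t_4}$, as required.

### 6.3 DR-supermodular constraints

The cube is down-closed, so one example serves Cases 5 and 6. Take $k=2$, one class $(u,v)$, $W=[0,1]$, $z^*=(1,0)$ and $\hat z=\mathbf 0$. Let $J_0$ be $u+v-2uv$ for the non-monotone entry and $u+v-uv$ for the monotone entry. For $\sigma\le1$, put

$$
J_1=1-uv+\sigma(1-u)(1-v).
$$

This function is nonnegative. It is DR-submodular because its mixed derivative is $\sigma-1\le0$. All three functions are symmetric, hence balanced, and condition (a) holds.

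We have $J_1[w]\ge1$ exactly when $w\le p:=\sqrt\sigma/(1+\sqrt\sigma)$. Since $p\le1/2$, the two objectives are then at most $2p(1-p)$ and $1-(1-p)^2$. These are the entries of the table. For $\sigma>1$, the choice $J_1\equiv\rho$ gives the non-monotone bound $1/2$.

### 6.4 Covering constraints

Use classes $a,b$, the point $z^*=((1,0),(0,0))$, and

$$
J_0=\Omega_a,\qquad J_1=\rho B+(1-B)\Omega_a,
$$

where $B=\Omega_b$ in Case 7 and $B=w_b$ in Case 8. Since $0\le B,\Omega_a\le1<\rho$, differentiation shows that $J_1$ is monotone and DR-submodular.

In Case 7, take $\hat z=((0,0),(1,0))$ and $W=\{(t/k,s/k):s,t\ge0,\ s+t\le1\}$. Condition (a) holds. In the limit,

$$
J_1=\rho-\sigma e^{-s}-e^{-s-t}\le\rho-\sigma e^{t-1}-e^{-1}.
$$

Feasibility forces $e^t\le e-1/\sigma$. This gives $J_0\le1-\sigma/(e\sigma-1)$ when $\sigma\ge1/(e-1)$, and it is impossible otherwise.

In Case 8, take $\hat z=((0,0),(1,1))$ and $W=\{(t/k,s):s,t\ge0,\ s+t\le1\}$. Condition (a) again holds. In the limit, $J_1\le1+(1-t)\sigma-te^{-t}$, so feasibility forces $t\le t_8$.

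This completes the proof of Theorem 1.1. □

## 7 Conclusion

For DR-submodular maximization with up-convex constraints and vanishing violation, the Slater margin determines the best approximation ratio. We have computed this ratio in the settings of Table 1, with one stochastic algorithm and matching exponential query lower bounds.

The entries outside the stated ranges are not settled here. In particular, we do not determine the non-monotone ratio on down-closed sets for $\sigma>1/4$. Our optimality claims concern the ratios only, and we do not claim that the exponent $1/3$ in the error bound is optimal.

## A Proofs of auxiliary lemmas in Section 3

### A.1 Proof of Lemma 3.1

Number the inner steps $j=1,\dots,K^2$. Let $y_j$, $x_j=\phi(y_j)$ and $\iota_j$ be the state, the candidate and the chosen index at step $j$.

At the start of step $j$, the error $u_i-g_i(x_j)$ is a sum of martingale differences from the current outer iteration. There are $K^2$ value terms, each bounded by $M_1/K^2$. Since $\|x'-x\|\le\eta\kappa M_2=D/K$, each of the at most $K^2$ gradient terms is bounded by $2M_2D/K^2$. By the Azuma–Hoeffding inequality,

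$$
\Pr\big(|u_i-g_i(x_j)|>\epsilon_K\big)\le2e^{-\Lambda^2/2}.
$$

With probability at least $1-\delta/2$, all these errors are therefore at most $\epsilon_K$.

Projection is nonexpansive, so expanding $\|y_{j+1}-y^*\|^2$ and summing gives

$$
\sum_j\langle\widehat V_{\iota_j}(y_j),y^*-y_j\rangle\le\frac{D^2}{2\eta}+\frac{\eta K^2\kappa^2M_2^2}{2}=\kappa M_2DK.
$$

The martingale differences $\langle V_{\iota_j}(y_j)-\widehat V_{\iota_j}(y_j),y^*-y_j\rangle$ are bounded by $2\kappa M_2D$. With probability at least $1-\delta/2$, their sum is at most $2\Lambda\kappa M_2DK$.

Suppose that both events occur. By (2.1) and $\Lambda\ge1$, some step $j$ satisfies

$$
b_{\iota_j}-g_{\iota_j}(x_j)\le\frac{(1+2\Lambda)\kappa M_2D}{K}\le2\epsilon_K.
$$

If $\iota_j\ne0$, the selection rule gives $1-g_{\iota_j}(x_j)>2\epsilon_K$, a contradiction. Hence $x_j$ is recorded, and $f_0(x_j)\ge b_0-2\epsilon_K$. Selecting the largest recorded estimate loses at most a further $2\epsilon_K$. Finally, every recorded point has $g_i\ge1-4\epsilon_K$ for all $i\in[m]$. □

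### A.2 Proof of Lemma 3.2

For comparable $x,z\in[0,1]^n$, up-concavity gives

$$
g(z)\le g(x)+\langle\nabla g(x),z-x\rangle.\tag{A.1}
$$

If also $z=(1-\theta)x+\theta z'$ with $z'\in[0,1]^n$ and $\theta\in[0,1]$, then up-concavity and $g(z')\ge0$ give

$$
g(z)\ge(1-\theta)g(x).\tag{A.2}
$$

Since $\mathbf 0\le(x\vee o)-o\le\|x\|_\infty(\mathbf 1-o)$, (A.2) implies $g(x\vee o)\ge(1-\|x\|_\infty)g(o)$. In particular,

$$
g(x_\tau\vee o)\ge(1-\tau)(1-h)g(o).
$$

If $x_0=\mathbf 0$, then $x_\tau\wedge o\le\tau\mathbf 1$, so (A.2) also gives $g(x_\tau\wedge o)\ge(1-\tau)g(\mathbf 0)$. Put $E=(1-h)g(o)$, and add $g(\mathbf 0)$ to $E$ when $x_0=\mathbf 0$.

Using $y-x_\tau=(1-\tau)(y-x_0)$ and applying (A.1) twice, we obtain

$$
\begin{aligned}
\frac{d}{d\tau}\frac{g(x_\tau)}{(1-\tau)^2}+\frac{\langle\nabla g(x_\tau),o-y\rangle}{(1-\tau)^3}
&=\frac{2g(x_\tau)+\langle\nabla g(x_\tau),o-x_\tau\rangle}{(1-\tau)^3}\\
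&\ge\frac{g(x_\tau\vee o)+g(x_\tau\wedge o)}{(1-\tau)^3}\ge\frac{E}{(1-\tau)^2}.
\end{aligned}
$$

Integrating over $[0,t]$ and multiplying by $(1-t)^2$ gives

$$
g(x_t)+\langle V,o-y\rangle\ge t(1-t)E+(1-t)^2g(x_0).
$$

This proves both assertions. □

### A.3 Proof of Lemma 3.3

Put $x_\tau=z+\tau y$. We have $\mathbf 0\le(x_\tau\vee w)-x_\tau\le o$ and $\nabla g\ge\mathbf 0$. Hence (A.1) gives

$$
g(x_\tau)+\langle\nabla g(x_\tau),o\rangle\ge g(x_\tau\vee w)\ge g(w).
$$

It follows that

$$
\frac{d}{d\tau}\big(e^\tau g(x_\tau)\big)+e^\tau\langle\nabla g(x_\tau),o-y\rangle\ge e^\tau g(w).
$$

Integrate over $[0,t]$ and multiply by $e^{-t}$. □

### A.4 Proof of Lemma 3.4

Put $w_\tau=x_\tau+(\mathbf 1-x_\tau)\odot o=o+x_\tau\odot(\mathbf 1-o)$. Since $\dot x_\tau=(\mathbf 1-x_\tau)\odot y$, (A.1) gives

$$
\frac{d}{d\tau}\big(e^\tau g(x_\tau)\big)+e^\tau\langle(\mathbf 1-x_\tau)\odot\nabla g(x_\tau),o-y\rangle\ge e^\tau g(w_\tau).
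$$

As $\|x_\tau\|_\infty\le1-e^{-\tau}$, (A.2) yields $g(w_\tau)\ge e^{-\tau}g(o)$. If $g$ is monotone, then $g(w_\tau)\ge g(o)$. Integrating with each of these bounds proves the two assertions. □

### A.5 Proof of Lemma 3.5

Note that $\alpha+\beta+p^2=1$ and $x_j\le1-\beta<1$. Define

$$
r_j=\beta x_j-\alpha y_j(1-x_j),\qquad
\mu_j=\frac{\alpha x_j(1-y_j)+r_j}{1-x_j}=\frac{(1-p^2)x_j-\alpha y_j}{1-x_j}.
$$

The lower bound in (3.1) gives $r_j\ge0$, and hence $\mu_j\ge0$. The upper bound gives $\mu_j\le p^2$, with equality when $x_j=p^2+\alpha y_j$. Relabel the coordinates so that $\mu_1\le\dots\le\mu_n$.

For $z\in\{\mathbf 0,o,\mathbf 1\}$, let $z^{(j)}$ take its first $j$ coordinates from $x$ and the others from $z$. Let $A_j$, $B_j$ and $C_j$ be the averages of $\partial_jg$ over the segment $[z^{(j-1)},z^{(j)}]$, for $z=\mathbf 0$, $o$ and $\mathbf 1$ respectively. Corresponding points of these three segments are ordered, so $A_j\ge B_j\ge C_j$. Put

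$$
V_j=\alpha\big((1-x_j)A_j+x_jC_j\big).
$$

Writing $o_j-x_j=o_j(1-x_j)-x_j(1-o_j)$, we get

$$
\begin{aligned}
\alpha(o_j-x_j)B_j
&\le\alpha o_j(1-x_j)A_j-\alpha x_j(1-o_j)C_j\\
&=V_j(o_j-y_j)+\alpha y_j(1-x_j)A_j-\alpha x_j(1-y_j)C_j\\
&\le V_j(o_j-y_j)+\beta x_jA_j-\mu_j(1-x_j)C_j.
\end{aligned}
$$

The last step adds $r_j(A_j-C_j)\ge0$.

We now sum over $j$. Telescoping gives $\sum_j(o_j-x_j)B_j=g(o)-g(x)$ and $\sum_jx_jA_j=g(x)-g(\mathbf 0)$. Also $-(1-x_j)C_j=g(\mathbf 1^{(j)})-g(\mathbf 1^{(j-1)})$. Summation by parts and $g\ge0$ therefore give

$$
-\sum_j\mu_j(1-x_j)C_j=\mu_ng(x)-\mu_1g(\mathbf 1)-\sum_{j<n}(\mu_{j+1}-\mu_j)g(\mathbf 1^{(j)})\le p^2g(x)-\mu_1g(\mathbf 1).
$$

Combining these relations yields

$$
g(x)+\langle V,o-y\rangle\ge\alpha g(o)+\beta g(\mathbf 0)+\mu_1g(\mathbf 1),
$$

which proves both inequalities.

To estimate $V$, draw $j$ uniformly. Choose the segment defining $A_j$ with probability $1-x_j$, and the one defining $C_j$ otherwise. Sample a gradient at a uniform point of that segment, keep only coordinate $j$, and multiply by $n\alpha$. This estimate is unbiased, and its norm is at most $nM_2/2$. □

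## B Proof of Lemma 6.1

By compactness and condition (b), there is $\epsilon>0$ such that no $w\in W$ satisfies

$$
J_1[w]\ge1-2\epsilon\quad\text{and}\quad J_0[w]\ge\gamma-2\epsilon.\tag{B.1}
$$

Let $r$ be the number of classes. Constants below may depend on $r$, $k$, $J_0$ and $J_1$, but not on $n$.

**Flattening.** Let $\Pi z$ be the diagonal point with means $w(z)$, and put $\ell=\|z-\Pi z\|$. The matrix $\Pi$ is nonnegative. Hence $J_i\circ\Pi$ inherits up-concavity, DR-submodularity and monotonicity from $J_i$.

By balance, $R_i=J_i-J_i\circ\Pi$ vanishes on the diagonal together with its gradient. Taylor's theorem gives $R_i=O(\ell^2)$ and $\nabla R_i=O(\ell)$.

Choose $\ell_0>0$ smaller than every nonzero value of $\ell$ at $z^*$ and $\hat z$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For $\nu\in(0,1)$, put

$$
\chi(\ell)=\chi_0\big(1+\nu\log(\ell/\ell_0)\big),\qquad\chi(0)=0.
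$$

Then $\chi=0$ for $\ell\le\ell_1:=\ell_0e^{-1/\nu}$, and $\chi=1$ for $\ell\ge\ell_0$. Both $\ell\chi'(\ell)$ and $\ell^2\chi''(\ell)$ are $O(\nu)$.

Let $s$ be the average of the class means, and put $H=s(3-s)/2\in[0,1]$. Define

$$
\tilde J_i=(1-\chi)\,J_i\circ\Pi+\chi J_i+\epsilon H.
$$

In the gradient and Hessian of $\tilde J_i$, the terms that involve derivatives of $\chi$ are, respectively,

$$
R_i\chi'\nabla\ell
\qquad\text{and}\qquad
\chi'\big(\nabla R_i\nabla\ell^T+\nabla\ell\,\nabla R_i^T\big)+R_i\big(\chi''\nabla\ell\,\nabla\ell^T+\chi'\nabla^2\ell\big).
$$

Since $\nabla\ell=O(1)$ and $\nabla^2\ell=O(1/\ell)$, both are entrywise $O(\nu)$. Every entry of $\nabla H$ is at least $1/(2rk)$, and every entry of $\nabla^2H$ is at most $-1/(rk)^2$. Fix $\nu$ so small that the derivatives of $\epsilon H$ dominate these error terms.

Then $\tilde J_i$ is smooth, nonnegative and up-concave. It is DR-submodular or monotone whenever $J_i$ is. Moreover, $\tilde J_i\ge J_i$ at $z^*$ and at $\hat z$.

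**Lifting.** Let $n$ be a multiple of $rk$, and divide $[n]$ into $r$ equal classes known to the algorithm. In each class, mark a uniformly random subset containing a fraction $1/k$ of its coordinates. For $x\in[0,1]^n$, let $u_a(x)$ and $v_a(x)$ be the averages of $x$ over the marked and unmarked coordinates of class $a$. These averages define $z(x)$. The class means $w(z(x))$ do not depend on the marks.

Set

$$
X=\{x\in[0,1]^n:w(z(x))\in W\},\qquad f_0(x)=\tilde J_0(z(x)),\qquad f_1(x)=1-\tilde J_1(z(x)).
$$

The map $x\mapsto z(x)$ is linear and nonnegative, so it preserves the structural properties above. Its norm is $O(n^{-1/2})$, so $M_2\,\mathrm d(X)=O(1)$.

Assigning the entries of $\hat z$ to the marked and unmarked coordinates gives a point $\hat x$ satisfying Assumption 1.2. This point is independent of the marks if $\hat z$ is diagonal. The same construction with $z^*$ gives a feasible point, so $f_0(x^*)\ge1$.

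**Indistinguishability.** Fix $x$. Hoeffding's inequality for sampling without replacement [14] gives

$$
\Pr\big(|u_a(x)-w_a|\ge\tau\big)\le2e^{-2\tau^2n/(rk)},\qquad\tau>0.
$$

Also $|v_a(x)-w_a|\le|u_a(x)-w_a|$. Hence $\ell(z(x))<\ell_1$ except with probability $2re^{-c_1n}$, for some $c_1>0$. On this event, $g_i$ agrees in a neighborhood of $x$ with the reference function $J_i[w]+\epsilon H$, which does not depend on the marks.

Fix the random choices of an algorithm, and run it on the reference functions for at most $e^{c_0n}$ queries. Its queries and its output are independent of the marks. Take $c_0=c_1/3$ and $n$ large. By a union bound, all these points satisfy $\ell<\ell_1$, except with probability $e^{-c_0n}$.

When they do, the run on the true instance is identical, and its output satisfies $g_i\le J_i[w]+\epsilon$ for $i=0,1$. If this output were a $(\gamma,\epsilon)$-solution, its means would satisfy (B.1), which is impossible. Averaging over the algorithm's random choices shows that, for some choice of marks, the success probability is at most $e^{-c_0n}$. □
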